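\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Partial-Monotone Adaptive Submodular Maximization with an Exact or Proportional Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adaptive Submodular Maximization with an Exact Budget}
\institute{}
\maketitle

\begin{abstract}
An adaptive policy selects items one at a time and sees the state of each before choosing the next. For an adaptive submodular utility with adaptive monotonicity ratio $m$, Tang and Yuan obtained the approximation ratio $m(1-1/\eu)+(1-m)/\eu$ when \emph{at most} $k$ of the $n$ items may be selected. We settle the problem in which \emph{exactly} $k$ items must be selected. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its approximation threshold is
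\[\min\{m,\ m(1-1/\eu)+(1-m)/\eu\}.\]
Their guarantee therefore survives if and only if $m\ge1/2$. Below that point the threshold is the monotonicity ratio itself. For $m=0$ no constant ratio is possible, although $0.356$ is attainable with deterministic states. Our policy also improves their guarantee in the original problem whenever $m>0$ and $k/n$ is a positive constant. Once $k/n$ exceeds an explicit function of $m<1$, it attains $m+(1-m)\eu^{-1/(1-m)}$, which we prove optimal. The hardness results hold even when the policy has a complete description of the prior and the utility.
\end{abstract}

\section{Introduction}
In adaptive stochastic optimization, every item has a random state that is revealed when the item is selected, and earlier observations guide later choices. Think of a study that enrolls volunteers one by one and examines each before recruiting the next. The protocol may fix the number of participants, so that stopping early is not an option. That number may also be a large share of the pool. This paper asks how these two features affect approximability when the utility is adaptive submodular \cite{golovin2011adaptive}.

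Suppose first that at most $k$ items may be selected. The known ratios are $1-1/\eu$ for monotone utilities \cite{golovin2011adaptive} and $1/\eu$ for general ones \cite{gotovos2015non,tang2021beyond}. Tang and Yuan \cite{tang2022partial} connected them through the \emph{adaptive monotonicity ratio} $m\in[0,1]$. Define
\[\rho_m(t)=m(1-\eu^{-t})+(1-m)t\eu^{-t},\qquad T(\nu)=\frac1\nu\ln\frac1{1-\nu}>1 .\]
They proved that adaptive random greedy attains $\rho_m(1)$. That policy avoids harmful items by selecting dummy items, and its guarantee does not depend on $k/n$. Does the guarantee hold if the budget must be spent on real items? And how far can it be improved if the budget is large? Note that for $m<1$, $\rho_m$ increases up to $t=1/(1-m)$, where it takes its maximum $\rho_m^*=m+(1-m)\eu^{-1/(1-m)}$.

We have two main results. Ratios are stated for large $n$ and up to an arbitrarily small loss. Optimality refers to polynomial-time policies and assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
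\begin{enumerate}
\item If exactly $k$ items must be selected, the optimal ratio is $\min\{m,\rho_m(1)\}$ for every $m\in[0,1]$. The two branches meet at $m=1/2$.
\item If at most $k=\lfloor\nu n\rfloor$ items may be selected, the ratio $\max_{t\le T(\nu)}\rho_m(t)$ is attainable. It exceeds $\rho_m(1)$ for all $m,\nu>0$, and it is optimal when $T(\nu)\ge1/(1-m)$. For example, if $m=1/2$ and $\nu=0.8$, the optimal ratio is $0.567\ldots$, while \cite{tang2022partial} gives $0.5$.
\end{enumerate}
Our policies use $O(nk)$ value oracle queries and do not need to know $m$. Table \ref{tab} places these results next to earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Source & Approximation ratio & Number of items & Range of $m$\\ \hline
\cite{golovin2011adaptive} & $1-1/\eu$ & at most or exactly $k$ & $m=1$\\
\cite{tang2021beyond} & $1/\eu$ & at most $k$ & $m=0$\\
\cite{tang2022partial} & $\rho_m(1)$ & at most $k$ & all\\ \hline
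this work & $\min\{m,\rho_m(1)\}$, optimal & exactly $k$ & all\\
this work & $\rho_m^*$, optimal & at most $\nu n$ & $m\le1-1/T(\nu)$\\
this work & $\rho_m(T(\nu))$ & at most $\nu n$ & $m>1-1/T(\nu)$\\ \hline
\end{tabular}
\caption{Approximation ratios for adaptive submodular utilities}
\label{tab}
\end{table}

\emph{Additional related work.}
The monotonicity ratio of a set function is due to Iyer \cite{iyer2015submodular} and to Mualem and Feldman \cite{mualem2022using}. The latter obtain the curve $\rho_m(t)$ for measured continuous greedy \cite{feldman2011unified}. The stopping time $T(\nu)$ is implicit in \cite{feldman2011unified} and explicit in \cite{filmus2024separating}. These algorithms compute a fractional solution and round it at the end, whereas a policy must commit to items as it goes. Our weights are an adaptive substitute for that fractional solution.

For deterministic states, Buchbinder et al.\ \cite{buchbinder2014submodular} attain at least $0.356$ with exactly $k$ items. There one can assume $k\le n/2$ by passing to complements, a step that is not available to a policy. Vondr\'ak \cite{vondrak2013symmetry} rules out a constant ratio for bases of general matroids. We show that with random states this happens already for uniform matroids. The earlier hardness results that we know for our problems are inherited from deterministic states. They are $1-1/\eu$ \cite{nemhauser1978best,feige1998threshold}, the $m$-dependent bounds of \cite{mualem2022using}, and about $0.47$ for $m=0$ \cite{feldman2026stronger}.

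\section{Preliminaries}
\subsection{Items, States and Policies}
We follow the notation of \cite{tang2022partial}. The ground set $E$ has $n$ items. A realization $\phi$ assigns to each item a state from a finite set, and the random realization $\Phi$ has a known prior $p$. A partial realization $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$. We consider only partial realizations of positive probability, and $\E[\cdot\mid\psi]$ conditions on $\Phi$ agreeing with $\psi$.

A policy $\pi$ selects the set $E(\pi,\Phi)$. For a utility $f(S,\phi)\ge0$, its value is $f_{avg}(\pi)=\E f(E(\pi,\Phi),\Phi)$. The policy $\pi@\pi'$ selects $E(\pi,\Phi)\cup E(\pi',\Phi)$.

\subsection{Problem Formulation}
In the \emph{at-most problem} a feasible policy always selects at most $k$ items. In the \emph{exact problem} it always selects exactly $k$ distinct items. In each problem, $\pi^{opt}$ is a deterministic optimal feasible policy and $\OPT=f_{avg}(\pi^{opt})$.

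\subsection{Additional Notations}
\begin{definition}
For $S=\mathrm{dom}(\psi)$, let $\Delta(e\mid\psi)=\E[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\psi]$. We call $f$ \emph{adaptive submodular} \cite{golovin2011adaptive} if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.
\end{definition}
\begin{definition}
We call $f$ \emph{$m$-adaptive monotone} \cite{tang2022partial} if $f_{avg}(\pi@\pi')\ge mf_{avg}(\pi)$ for all policies $\pi,\pi'$, feasible or not. The largest such $m\in[0,1]$ is its adaptive monotonicity ratio.
\end{definition}
A value oracle returns $\Delta(e\mid\psi)$. We write $\Delta_\psi(A)=\sum_{e\in A}\Delta(e\mid\psi)$ and $z^+=\max\{z,0\}$.

\section{Exact and Proportional Cardinality Constraints}
We handle both problems with the \emph{Reweighted Random Greedy Policy} $\pi^{rrg}$, listed in Algorithm \ref{alg}. It keeps a selected set $S$, the observation $\psi$, and a weight $w_e\ge1$ for each item. We write $w(A)=\sum_{e\in A}w_e$. In every round it builds a candidate set $M$ in two steps.
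\begin{itemize}
\item Sort the unselected items of positive marginal utility by non-increasing $\Delta(e\mid\psi)/w_e$. Let $M$ be the shortest prefix with $w(M)\ge k+n^{2/3}$, or the whole list if there is no such prefix.
\item In the exact problem only, while $|M|<k-|S|$, add to $M$ an item of $E\setminus(S\cup M)$ with the largest marginal utility.
\end{itemize}
Each candidate is then selected with probability $1/n$. A candidate that survives becomes heavier, so the unselected part of any fixed set keeps its expected weight.

The policy has a parameter $a_0\in(0,1)$. Let $q=1-1/n$ and $a_r=a_0q^{-r}$. Let $\theta(S)=1$ in the at-most problem and $\theta(S)=(n-k)/(n-|S|)$ in the exact problem.

\begin{algorithm}[t]
\caption{Reweighted Random Greedy Policy $\pi^{rrg}$}
\label{alg}
\begin{algorithmic}[1]
\STATE $S=\emptyset$; $\psi=\emptyset$; $r=0$; $w_e=1$ for all $e\in E$
\WHILE{$|S|<k$ and $a_{r+1}\le\theta(S)$}
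\STATE build $M$ and draw $\xi_r$ uniformly from $\{1,\dots,n\}$
\STATE if $\xi_r\le|M|$, select the $\xi_r$-th item of $M$ and update $S$ and $\psi$
\STATE $w_e\leftarrow w_e/q$ for all $e\in M$; $r\leftarrow r+1$
\ENDWHILE
\STATE in the exact problem, select $k-|S|$ further items uniformly at random
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $\epsilon>0$. Let $f$ be adaptive submodular and $m$-adaptive monotone. For all sufficiently large $n$, the following ratios are attainable with $O(nk)$ value oracle queries and without knowledge of $m$:
\begin{enumerate}
\item[(a)] $\min\{m,\rho_m(1)\}-\epsilon$ in the exact problem, for every $k$;
\item[(b)] $\max_{0\le t\le T(\nu)}\rho_m(t)-\epsilon$ in the at-most problem with $k=\lfloor\nu n\rfloor$, for every fixed $\nu\in(0,1)$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. Let $X=E(\pi^{opt},\Phi)$. For $\psi$ with domain $S$, define
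\begin{gather*}
G(\psi)=\E[f(S,\Phi)\mid\psi],\qquad H(\psi)=\E[f(S\cup X,\Phi)\mid\psi],\\
Z(\psi)=\min_{\pi'}\E[f(S\cup X\cup E(\pi',\Phi),\Phi)\mid\psi].
\end{gather*}
Then $0\le Z\le H$, $Z(\psi)\le\E[f(E,\Phi)\mid\psi]$, and $Z(\emptyset)\ge m\OPT$. We need $Z$ because our policy stops at a random time, and $m$-adaptive monotonicity need not survive conditioning. Let $\psi+e$ denote $\psi$ extended by the random state of $e$. Parts (a) and (b) of the next lemma are the steps behind the analyses in \cite{gotovos2015non,tang2021beyond,tang2022partial}, and (d) is a standard sampling bound (cf.\ \cite{buchbinder2014submodular}).

\begin{lemma}\label{lem:basic}
Let $\psi$ have domain $S\ne E$.
\begin{enumerate}
\item[(a)] $H(\psi)-G(\psi)\le\E[\Delta_\psi(X\setminus S)\mid\psi]$.
\item[(b)] $\sum_{e\in M}\big(\E[H(\psi+e)\mid\psi]-H(\psi)\big)\ge Z(\psi)-H(\psi)$ for $M\subseteq E\setminus S$.
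\item[(c)] $\E[Z(\psi+e)\mid\psi]\ge Z(\psi)$ for $e\notin S$.
\item[(d)] If $|S|\le k$, adding $k-|S|$ uniformly random unselected items gives conditional expected utility at least $\frac{n-k}{n-|S|}G(\psi)+\frac{k-|S|}{n-|S|}\E[f(E,\Phi)\mid\psi]$.
\end{enumerate}
\end{lemma}
\emph{Proof:} (a) Run $\pi^{opt}$ after observing $\psi$. When it selects $e\notin S$, the combined observation contains $\psi$, so the expected gain is at most $\Delta(e\mid\psi)$.

(b) For every $\psi'$, the set function $A\mapsto\E[f(\mathrm{dom}(\psi')\cup A,\Phi)\mid\psi']$ is submodular, by averaging the inequality that defines adaptive submodularity. Apply this to the observation $\psi'$ of $S\cup X$ and average over $\psi'$. The sum in (b) is then at least $\E[f(S\cup X\cup M,\Phi)\mid\psi]-H(\psi)\ge Z(\psi)-H(\psi)$.

(c) One choice of $\pi'$ in $Z(\psi)$ selects $e$ and then runs the minimizer for $\psi+e$.

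(d) The mean of a submodular function over all $j$-subsets is concave in $j$. Apply this to $A\mapsto\E[f(S\cup A,\Phi)\mid\psi]$ on $E\setminus S$. $\Box$

\medskip
For the next two lemmas, let $\nu=k/n$ and define
\[\bar a(t)=\eu^{-t}\ \text{(at-most problem)},\qquad \bar a(t)=\frac{1-\nu}{(1-\nu)\eu^t+\nu}\ \text{(exact problem)}.\]
Assume that for some $t\ge0$ and some constant $\delta>0$,
\begin{equation}\label{eq:range}
\delta\le\nu\le1-\delta,\qquad(1-\nu)^{1/\nu}+\delta\le a_0\le\bar a(t)-\delta .
\end{equation}
Asymptotic notation refers to $n\to\infty$, with constants depending only on $\delta$. A subscript $r$ denotes a value after $r$ rounds, $M_r$ is the candidate set built next, and $\tau$ is the number of rounds executed.

Since $\bar a(t)\le\min\{\eu^{-t},\theta(\emptyset)\}$ and $\theta$ is non-decreasing, we have $t=O(1)$ and $a_\tau\le\theta(S_\tau)\le1$. Hence $q^\tau\ge a_0$, $\tau=O(n)$, and all weights lie in $[1,1/\delta]$. Let $s=\max_e\Delta(e\mid\emptyset)^+$, which bounds every marginal utility from above.

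\begin{lemma}\label{lem:weights}
There is an event $\mathcal B$ of probability $\exp(-\Omega(n^{1/3}))$ such that $|S_\tau|<k$ outside $\mathcal B$, and for all $r<\tau$,
\begin{equation}\label{eq:compare}
\Delta_{\psi_r}(M_r)\ge\Delta_{\psi_r}(X\setminus S_r)-ns\one_{\mathcal B}.
\end{equation}
\end{lemma}
\emph{Proof:} Condition on $\Phi$, which fixes $X$. Let $W_e=w_e\one[e\notin S]$ and $\Lambda=\sum_eW_e\ln w_e$. A candidate survives a round with probability $q$. So each $W_e$ is a martingale, and the expected increase of $\Lambda$ in a round is $w(M)\ln(1/q)$. One round changes $\Lambda$, and any sum of distinct $W_e$, by $O(1)$. By Azuma's inequality and a union bound, outside an event $\mathcal B$ of the stated probability we have for all $r\le\tau$
\begin{gather*}
w_r(X\setminus S_r)\le k+n^{2/3},\qquad|w_r(E\setminus S_r)-n|\le n^{2/3},\\
\Lambda_r\le\ln(1/q)\sum_{i<r}w_i(M_i)+n^{2/3}.
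\end{gather*}

We first bound $|S_\tau|$ outside $\mathcal B$. If the second step does not enlarge $M$, then $w(M)\le k+n^{2/3}+1/\delta$. If it does, then $n-k$ unselected items lie outside $M$, so $w(M)\le w(E\setminus S)-(n-k)\le k+n^{2/3}$. Thus $\Lambda_\tau\le yn+O(n^{2/3})$, where $y=\nu\tau\ln(1/q)=O(1)$. The tangent inequality $1/w\ge\eu^{-y}(1+y-\ln w)$ gives
\[n-|S_\tau|=\sum_e\frac{W_e}{w_e}\ge\eu^{-y}\big((1+y)n-yn\big)-O(n^{2/3})\ge a_0^\nu n-O(n^{2/3}).\]
The map $a\mapsto a^\nu$ has slope at least $\nu$ on $(0,1]$, so (\ref{eq:range}) gives $a_0^\nu\ge1-\nu+\delta^2$. Hence $|S_\tau|<k$ for large $n$.

We next prove (\ref{eq:compare}), dropping the index $r$. It is clear if $M$ is the set of all unselected items with positive marginal utility. If $M$ contains an item with non-positive marginal utility, we are in the exact problem. Then $M$ consists of the best $k-|S|$ unselected items, and all others have non-positive marginal utility. Since $|X\setminus S|\ge k-|S|$, (\ref{eq:compare}) holds again.

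In the remaining case, all items of $M$ have positive marginal utility, and $M$ contains a prefix $M'$ of the sorted list with $w(M')\ge k+n^{2/3}$. Let $\lambda>0$ be the last ratio in $M'$. Then $M'$ maximizes $\Delta_\psi(A)-\lambda w(A)$ over $A\subseteq E\setminus S$. Outside $\mathcal B$ we have $w(X\setminus S)\le w(M')$, so $\Delta_\psi(X\setminus S)\le\Delta_\psi(M')\le\Delta_\psi(M)$. On $\mathcal B$, use $\Delta_\psi(M)\ge0$ and $\Delta_\psi(X\setminus S)\le ns$. $\Box$

\begin{lemma}\label{lem:main}
Under (\ref{eq:range}), $f_{avg}(\pi^{rrg})\ge\big(m+a_0((1-m)t-m)-o(1)\big)\OPT$.
\end{lemma}
\emph{Proof:} Let $F(A)=\E f(A,\Phi)$. Lemma \ref{lem:basic}(d), applied after selecting nothing or one fixed item, gives $\OPT\ge\nu F(E)$ and $\OPT\ge(1-\nu)F(A)$ for $|A|\le1$. Hence $s$, $F(\emptyset)$ and $F(E)$ are at most $\OPT/\delta$.

Let $r^*=\lfloor t(n-1)\rfloor$, so that $q^{-r^*}\le\eu^t$ and $a_{r^*}\le1$. Define
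\[b_r=\frac{a_r(r^*-r)^+}{n-1},\qquad P_r=a_rG_r+b_rH_r+(1-a_r-b_r)Z_r .\]
By Bernoulli's inequality, $a_r+b_r\le\max\{a_r,a_{r^*}\}\le1$ for $r\le\tau$. So the three coefficients are non-negative.

Let $\E_r$ condition on the draws and observations of the first $r$ rounds. For $r<\tau$, Lemma \ref{lem:basic} and (\ref{eq:compare}) give
\[\E_rG_{r+1}\ge qG_r+\frac{H_r}n-s\E_r\one_{\mathcal B},\quad \E_rH_{r+1}\ge qH_r+\frac{Z_r}n,\quad\E_rZ_{r+1}\ge Z_r .\]
Substitute these into $\E_rP_{r+1}$. The coefficient of $G_r$ is $qa_{r+1}=a_r$. That of $H_r$ is $a_{r+1}/n+qb_{r+1}\ge b_r$. The coefficients sum to one and $H_r\ge Z_r$, so $\E_rP_{r+1}\ge P_r-s\E_r\one_{\mathcal B}$. Summing over the $O(n)$ rounds,
\begin{equation}\label{eq:potential}
\E P_\tau\ge P_0-o(1)\OPT\ge\big(m+a_0((1-m)t-m)-o(1)\big)\OPT ,
\end{equation}
where we used $G_0\ge0$, $H_0=\OPT$, $Z_0\ge m\OPT$ and $b_0=a_0t-o(1)$.

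Let $\theta=\theta(S_\tau)$. In both problems the final utility has conditional expectation at least $\theta G_\tau+(1-\theta)Z_\tau$; in the exact problem this is Lemma \ref{lem:basic}(d). It remains to bound the expectation of
\begin{equation}\label{eq:loss}
P_\tau-\theta G_\tau-(1-\theta)Z_\tau=(\theta-a_\tau)(Z_\tau-G_\tau)+b_\tau(H_\tau-Z_\tau).
\end{equation}
If $|S_\tau|=k$, then $\theta=1$ and (\ref{eq:loss}) is at most $ns$, because $Z_\tau\le H_\tau\le G_\tau+ns$. This happens only on $\mathcal B$ and contributes $o(1)\OPT$.

If $|S_\tau|<k$, then $a_\tau\le\theta<a_{\tau+1}$, and (\ref{eq:loss}) is at most $Z_\tau/(n-1)+H_\tau\one[\tau<r^*]$. The first term contributes $o(1)\OPT$, since $\E Z_\tau\le F(E)$. In the at-most problem the second term vanishes, since $a_{r^*}\le1=\theta$.

For the exact problem, define $Y_0=k$ and $Y_{r+1}=Y_r-\one[\xi_r\le Y_r]$. Since $|M_r|\ge k-|S_r|$, induction gives $k-|S_r|\le Y_r$ for $r\le\tau$. Moreover, $Y_r$ is distributed as the number of elements of a fixed $k$-subset of $\{1,\dots,n\}$ missed by $r$ uniform draws. Let $\mathcal D$ be the event that $Y_r>kq^r+n^{2/3}$ for some $r\le r^*$. By McDiarmid's inequality, $\Pr[\mathcal D]=\exp(-\Omega(n^{1/3}))$. If $\tau<r^*$ and $\mathcal D$ fails, then
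\[\frac{a_{\tau+1}}\theta\le a_0q^{-\tau-1}\,\frac{1-\nu+\nu q^\tau+n^{-1/3}}{1-\nu}\le\frac{a_0}{\bar a(t)}+o(1)<1,\]
contradicting $\theta<a_{\tau+1}$. So the second term is at most $H_\tau\one_{\mathcal D}$. The event $\mathcal D$ depends only on the draws $\xi$. Given the draws, the expectation of $H_\tau$ is the value of a policy, hence at most $F(\emptyset)+ns$. Therefore $\E[H_\tau\one_{\mathcal D}]=o(1)\OPT$, and the lemma follows from (\ref{eq:potential}). $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:alg}:} Marginal utilities change only after a selection, so $O(nk)$ queries suffice.

(a) Let $\nu=k/n$. If $\nu>1-\epsilon$, a uniformly random $k$-set has value at least $\nu Z(\emptyset)\ge(1-\epsilon)m\OPT$ by Lemma \ref{lem:basic}(d). If $\nu<\epsilon$, run adaptive random greedy, which attains $\rho_m(1)$ against every policy selecting at most $k$ items \cite[Theorem 1]{tang2022partial}. Then fill the budget at random. By Lemma \ref{lem:basic}(d), this keeps a $1-\epsilon$ fraction of the value.

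For $\nu\in[\epsilon,1-\epsilon]$ we use Lemma \ref{lem:main} with $t=1$. We must check that (\ref{eq:range}) can be met. Let
\[I=\exp\int_0^1\ln(1-\nu+\nu z)\,dz=\eu^{-1}(1-\nu)^{1-1/\nu}.\]
Applying Jensen's inequality to each of the two summands below,
\[\frac{1-\nu}I+\frac{\nu/\eu}I<\int_0^1\frac{1-\nu}{1-\nu+\nu z}\,dz+\int_0^1\frac{\nu z}{1-\nu+\nu z}\,dz=1 .\]
This rearranges to $(1-\nu)^{1/\nu}<\bar a(1)$. Let $a_0$ be the midpoint of these two numbers. By compactness, (\ref{eq:range}) holds with $\delta$ depending only on $\epsilon$. We obtain the ratio $m+a_0(1-2m)-o(1)$. Since $0<a_0<1/\eu$, the number $m+a_0(1-2m)$ lies between $m$ and $m+(1-2m)/\eu=\rho_m(1)$.

(b) Choose $t<T(\nu)$ with $\rho_m(t)$ within $\epsilon/2$ of the stated maximum. For small $\delta$, the choice $a_0=\eu^{-t}-\delta$ satisfies (\ref{eq:range}) and gives the ratio $\rho_m(t)-\delta t-o(1)$. Lowering $a_0$ only appends selections of positive marginal utility. Hence $a_0=(1-\nu)^{1/\nu}$ works for all $m$ at once. $\Box$

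\section{Hardness of Approximation}
We now construct matching instances. Their states are correlated strings of polynomial length. Each instance has a description from which one can sample $\Phi$ and compute $p(\phi)$, $f(S,\phi)$ and $\Delta(e\mid\psi)$ in polynomial time. The policy receives this description. We use two known results.
\begin{itemize}
\item \emph{Hypergraph vertex cover} \cite[Section 4]{dinur2005new}. For every $\delta>0$, it is NP-hard to distinguish hypergraphs on $L$ vertices that have a vertex cover of size at most $\delta L$ (the \emph{yes case}) from those in which every vertex cover has size at least $(1-\delta)L$ (the \emph{no case}). As noted there, vertex weights can be removed by duplication.
\item \emph{Secret sharing} \cite{shamir1979share,benaloh1988generalized}. Consider a monotone formula of AND, OR and threshold gates in the variables $\one[e\in S]$. A string can be split in polynomial time into random shares, one per item, with the following property. If $S$ satisfies the formula, its shares determine the string. Otherwise their distribution does not depend on the string.
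\end{itemize}
To \emph{lock} a string by a formula means to put such shares into the states of the items, using fresh randomness.

By taking disjoint copies of the hypergraph, we assume that $L$ is large and that no single vertex is a cover. In this section $m\in[0,1)$, $\beta\in(0,1)$ and $\delta>0$ are rational constants. The notation $o(1)$ refers to $L\to\infty$ and is uniform over policies.

The idea is as follows. A small vertex cover unlocks information that lets a policy collect all available value while skipping a few costly items. Without that information, the policy can do no better than select at random.

\subsection{The Construction}
Let $N=L^4$. For every vertex $j$, create a \emph{group} $K_j$ of $\kappa\ge N$ items. The first $N$ form the \emph{gadget} $A_j$, and the others are \emph{fillers}. Let $J(S)=\{j:K_j\subseteq S\}$. Gadget $j$ is \emph{open} if $J(S)\cup\{j\}$ is a vertex cover. An item of $K_j$ never opens gadget $j$.

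\emph{Random data.} Independently in each gadget, color a uniformly random set of $c_0=\sqrt N$ items red. Put the other items in a uniformly random list, and \emph{mark} each entry independently with probability $\sigma=\beta/(1+\beta)$.

The \emph{front} of an open gadget is the first list entry that is unmarked and unselected. The \emph{visible prefix} is the list, with its marks, up to and including the front. It is the whole list if there is no front, and it is empty if the gadget is not open. An item of $A_j$ is \emph{hidden} if it is neither selected nor in the visible prefix. Let $u$ be the number of hidden items, let $c$ be the number of red ones among them, and let $v=u-c$. These three numbers can only decrease as $S$ grows.

\emph{States.} The state of $e\in A_j$ tells whether $e$ is red. It also contains independent uniform pads $z_{e,i}\in\mathbb Z_{2N}$, one for each list position $i$. Let $e_i$ be the $i$-th list entry, and let $\omega_i\in\mathbb Z_{2N}$ encode its name and mark. Define
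\[\hat\omega_i=\omega_i+\sum_{i'<i:\ e_{i'}\text{ unmarked}}z_{e_{i'},i}.\]
Lock the string $\hat\omega$ by the condition that gadget $j$ is open. This condition is an AND over hyperedges avoiding $j$, of an OR over their vertices, of an AND over the items of a group.

\emph{Utility.} For $0\le c\le c_0$, let $Q(c)=\prod_{i=c+1}^{c_0}(1-\beta/i)$ and $\Pi(c)=Q(c)-Q(0)$. Both are non-decreasing with values in $[0,1]$. Taking logarithms gives $Q(c)=\big(\frac{c+1}{c_0+1}\big)^\beta\big(1+O(\frac1{c+1})\big)$. Hence, uniformly in $c$,
\begin{equation}\label{eq:Pi}
\Pi(c)=(c/c_0)^\beta+o(1).
\end{equation}
For gadget $j$ define
\[g_j=1-\frac{(u+1)\Pi(c)}N,\qquad x_j=\frac{|S\cap A_j|}N .\]
For every realization, $g_j$ is non-decreasing in $S$ and $x_j-1/N\le g_j\le1$. Let $\bar g$ and $\bar x$ be the averages over all gadgets. With $R=(1-m)(1+\beta)/\beta$ and $C=2(m+R)/N$, define
\[h=(m+R)\bar g-R\bar x-C\binom{|J(S)|+1}2 .\]
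The last term is $O(L^2/N)=o(1)$. It serves only to keep $h$ adaptive submodular when gadgets open.

\subsection{Properties of the Construction}
Let $\ell(v)=\sum_{i=0}^{v-1}\sigma^i\le1+\beta$. Let $\gamma(0)=0$ and $\gamma(c)=\Pi(c)+\beta Q(c)$ for $c\ge1$. Both functions are non-decreasing, and
\begin{equation}\label{eq:order}
0\le\Pi(c)\ell(v)\le\gamma(c)\le1+\beta .
\end{equation}

\begin{lemma}\label{lem:gadget}
Given $\psi$, selecting a new item $e$ increases $Ng_j$ in expectation by $\gamma(c)$ if $e$ is hidden in gadget $j$, by $\Pi(c)\ell(v)$ if $e$ is its front or opens it, and by $0$ otherwise. For $e\in A_j$, this amount does not increase as $\psi$ grows.
\end{lemma}
\emph{Proof:} We first identify the posterior. If the gadget is not open, $\psi$ reveals nothing about its random data beyond the colors of the selected items. If it is open, $\psi$ determines $\hat\omega$. The visible prefix can then be decoded entry by entry, since all unmarked entries before the front are selected. Every later $\hat\omega_i$ contains its own unobserved pad of the front. These values are therefore uniform and independent of the random data and the observed pads.

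Thus the posterior is the prior conditioned on the observed colors and the visible prefix. In particular, $\psi$ determines $u$, $c$ and $v$. The unselected red items form a uniform $c$-subset of the hidden items. The marks of the $v$ hidden list entries, read in list order, remain independent with probability $\sigma$.

Selecting a hidden item leaves the visible prefix unchanged. It lowers $u$ by one, and it lowers $c$ by one with probability $c/u$. For $c\ge1$ the expected increase is
\[(u+1)\Pi(c)-(u-c)\Pi(c)-c\Pi(c-1)=\Pi(c)+c\big(Q(c)-Q(c-1)\big)=\gamma(c),\]
and for $c=0$ it is $0$. Selecting the front, or opening the gadget, leaves $c$ unchanged. The $i$-th hidden list entry becomes visible exactly when the previous $i-1$ hidden entries are marked. So $u$ drops by $\ell(v)$ in expectation. Any other selection changes neither $u$ nor $c$.

As $\psi$ grows and $e\in A_j$ stays unselected, a front stays the front and a visible marked entry stays one. A hidden item may take any of the three roles. The last claim now follows from (\ref{eq:order}) and the monotonicity of $\gamma$, $\Pi$ and $\ell$. $\Box$

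\medskip
Define the concave function $\varphi(y)=m(1-y^{1+\beta})+Ry(1-y^\beta)$ on $[0,1]$. Since $(m+R)\beta=1-m+\beta$,
\begin{equation}\label{eq:phi}
\varphi(\eu^{-t})=m(1-\eu^{-t})+(m+R)\eu^{-t}(1-\eu^{-\beta t})\le\rho_m(t)+\beta .
\end{equation}
To \emph{clear} an open gadget means to select its front repeatedly until there is none. In the next lemma, expectations refer to the final set of a policy.

\begin{lemma}\label{lem:h}
\begin{enumerate}
\item[(a)] $h$ is adaptive submodular.
\item[(b)] Always $h\ge m\bar g-o(1)\ge m\bar x-o(1)$. For every policy, $\E\bar g\le(1+\beta)\E\bar x+o(1)$ and $\E h\le\E\bar g+o(1)$.
\item[(c)] If a policy never opens a gadget, then $\E h\le\E\frac1L\sum_j\varphi(1-x_j)+o(1)$.
\item[(d)] In the yes case, select all groups of a cover of size at most $\delta L$, and then clear every gadget. This gives $\bar g\ge1-o(1)$. With probability $1-o(1)$ it also gives $\bar x\le\delta+\frac1{1+\beta}+o(1)$, and hence $h\ge1-R\delta-o(1)$.
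\end{enumerate}
\end{lemma}
\emph{Proof:} (a) The marginal utility of $e$ has three parts. The part from its own gadget is non-increasing by Lemma \ref{lem:gadget}. The part from $\bar x$ is constant. The third part is present only if $e$ is the last unselected item of its group, and it equals
\[\frac{m+R}{LN}\sum_{j\text{ opened by }e}\Pi(c_j)\ell(v_j)\;-\;C(|J|+1).\]
The first summand lies in $[0,C]$, so this part is never positive. Let $\psi\subseteq\psi'$ with $e\notin\mathrm{dom}(\psi')$. If the third part is absent at $\psi$, we are done. Otherwise it is present at both. If $J$ is the same at both, then $e$ opens the same gadgets, and no $\Pi(c_j)\ell(v_j)$ is larger at $\psi'$. If $J$ has grown, the second summand has dropped by at least $C$, which covers any increase in the first.

(b) The first claim follows from $\bar g\ge\bar x-1/N$. Initially $g_j=o(1)$. By Lemma \ref{lem:gadget}, each selection in $A_j$, and the single opening of gadget $j$, adds at most $(1+\beta)/N$ in expectation. This proves the second claim. It implies $R\,\E[\bar g-\bar x]\le R\frac\beta{1+\beta}\E\bar g+o(1)=(1-m)\E\bar g+o(1)$, which is the third.

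(c) Each item selected from $A_j$ is red with conditional probability $c/u$. The colors, in order of selection, can therefore be coupled with an initial segment of a uniformly random arrangement of $c_0$ red and $N-c_0$ other items. Apply Hoeffding's inequality for sampling without replacement to the $c_0$ red positions. For each segment length, $|c/c_0-u/N|\le N^{-1/8}$ fails with probability at most $2\exp(-2N^{1/4})$. By a union bound and (\ref{eq:Pi}), with probability $1-o(1)$ every gadget has $g_j=1-(1-x_j)^{1+\beta}+o(1)$. Then $(m+R)g_j-Rx_j=\varphi(1-x_j)+o(1)$. The claim follows because $h$ and $\varphi$ are bounded.

(d) The cover opens every gadget. After clearing, only red items can be hidden, so $u\le c_0$ and $g_j\ge1-o(1)$. Clearing selects only unmarked entries. By Chernoff's bound, with probability $1-o(1)$ there are at most $(\frac1{1+\beta}+o(1))LN$ of them. Finally, $m+R-\frac R{1+\beta}=1$. $\Box$

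\subsection{The Hardness Theorem}
\begin{theorem}\label{thm:hard}
Fix $m\in[0,1)$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy attains the ratio $\rho+\epsilon$ on all sufficiently large adaptive submodular, $m$-adaptive monotone instances, in each of the following settings:
\begin{enumerate}
\item[(a)] the exact problem with $k=\lfloor\nu n\rfloor$ for a fixed rational $\nu\in(1/2,1)$, and $\rho=m+(1-m)(1-\nu)T(\nu)$;
\item[(b)] the at-most problem with $k=\lfloor\nu n\rfloor$ for a fixed rational $\nu\in(0,1)$, and $\rho=\rho_m^*$;
\item[(c)] either problem with $k=o(n)$, and $\rho=\rho_m(1)$.
\end{enumerate}
\end{theorem}
\emph{Proof:} By increasing $m$ slightly, we may assume that it is rational. In each setting we show that $\OPT\ge1-\epsilon'$ in the yes case and $\OPT\le\rho+\epsilon'$ in the no case, where $\epsilon'$ can be made arbitrarily small. The utility is polynomially bounded, so the value of a polynomial-time policy can be estimated by simulation. A ratio of $\rho+\epsilon$ would thus distinguish the two cases.

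Small errors are absorbed as follows. Suppose that $f^0\ge-\zeta$ and, for all $\pi,\pi'$,
\begin{equation}\label{eq:almost}
f^0_{avg}(\pi@\pi')\ge mf^0_{avg}(\pi)-\zeta .
\end{equation}
Then $f=f^0+\zeta/(1-m)$ is non-negative and $m$-adaptive monotone, with the same marginal utilities. For (a) and (b) we take $f^0=h$ and $\zeta=\delta$. For large $L$, both conditions follow from Lemma \ref{lem:h}(b) and the monotonicity of $\bar g$.

\smallskip
(a) Take $\kappa=N$, so there are no fillers. Choose $\delta$ small and define $\beta\in(0,1)$ by $\frac1{1+\beta}=\nu-2\delta$. Then $R\le1/(1-\nu)$. Every feasible policy ends with $\bar x=\nu+o(1)$.

In the yes case, run the policy of Lemma \ref{lem:h}(d). Stop it if it reaches $k$ items, and otherwise fill the budget arbitrarily. With probability $1-o(1)$ it is not stopped. Then $h\ge m+R(1-\nu)-o(1)=1-2R\delta-o(1)$.

In the no case, $|J|+1\le\nu L+1<(1-\delta)L$, so no gadget opens. By Lemma \ref{lem:h}(c) and concavity,
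\[\E h\le\varphi(1-\nu)+o(1)\le m+(1-m)(1+\beta)(1-\nu)\ln\frac1{1-\nu}+o(1).\]
This proves (a), since $1+\beta\to1/\nu$ as $\delta\to0$.

\smallskip
(b) Take $\kappa=N^2$. Choose $\beta$ small and then $\delta$ much smaller. In the yes case, the policy of Lemma \ref{lem:h}(d) selects at most $\delta n+LN\le k$ items and has value at least $1-R\delta-o(1)$. In the no case no gadget opens, so Lemma \ref{lem:h}(c) and (\ref{eq:phi}) give $\E h\le\rho_m^*+\beta+o(1)$.

\smallskip
(c) Choose $\kappa$, $\beta$ and $\delta$ as in (b). Let $k=\lfloor L\kappa/2\rfloor$ and $k_0=\lfloor(1-3\delta)k\rfloor$. Add a set $B$ of $k^3$ new items, and let $B^*$ be a uniformly random subset of $k_0$ \emph{special} items. Lock $B^*$ by the condition ``$J(S)$ is a vertex cover or $|S\cap B|>k$''.

The state of a special item $e$ also contains $B^*$ itself, a bit $\chi_e$ that equals $1$ with probability $1/k_0$, and a uniformly random target $\mathrm{tar}(e)\in\bigcup_jA_j$. All these choices are independent. Let $\alpha=|S\cap B^*|/k_0$, $d=|S\cap(B\setminus B^*)|$ and $\mu=m(1-m)$. Define
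\begin{gather*}
\Gamma=1-(1-\alpha)(1-1/k_0)^d,\qquad D=\min\{d,k+1\}/k_0,\\
\Xi=\sum_{e\in S\cap B^*}\chi_e\one[\mathrm{tar}(e)\notin S],\\
f^0=(1-m)h+m^2\Gamma+\mu\big(D(1-\bar x)+\Xi\big).
\end{gather*}
Here $\Gamma$ is a hidden-set function of the kind used for the $1-1/\eu$ bound \cite{nemhauser1978best,vondrak2013symmetry}. We have $D\le1+4\delta$. Since $\chi_e$ is seen only after $e$ is selected, every policy satisfies
\begin{equation}\label{eq:Xi}
\E\Xi\le\E\alpha\le\E\Gamma .
\end{equation}

\emph{Adaptive submodularity.} By Lemma \ref{lem:h}(a), it suffices to consider $f^0-(1-m)h$. A filler has marginal utility $0$. A gadget item $e$ has marginal utility
\[-\mu\Big(\frac D{LN}+\big|\{e'\in S\cap B^*:\chi_{e'}=1,\ \mathrm{tar}(e')=e\}\big|\Big),\]
which is determined by $\psi$ and non-increasing. Given its type, a special or non-special item of $B$ has marginal utility $1/k_0$ times
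\[m^2(1-1/k_0)^d+\mu(1-\bar x)\quad\text{or}\quad m^2(1-\alpha)(1-1/k_0)^d+\mu(1-\bar x)\one[d\le k],\]
respectively. Both expressions are non-increasing. If $\psi$ does not determine $B^*$, then $\alpha=0$ and $d\le k$, and they coincide. So the marginal utility of an item is always given by the expression for its true type, and it is non-increasing.

\emph{Partial monotonicity.} Unprimed quantities refer to $\pi$ and primed ones to $\pi@\pi'$. By Lemma \ref{lem:h}(b), (\ref{eq:Xi}) and $m^2+\mu=m$,
\begin{align*}
mf^0_{avg}(\pi)&\le m\,\E\big[(1-m)\bar g+m\Gamma+\mu D(1-\bar x)\big]+o(1)\\
&\le\E\big[m^2\Gamma+\mu(\bar x+D(1-\bar x))\big]+\mu\beta+o(1).
\end{align*}
On the other hand, $f^0_{avg}(\pi@\pi')\ge\E[m^2\Gamma'+\mu(\bar x'+D'(1-\bar x'))]-o(1)$. We have $\Gamma'\ge\Gamma$. Since $D'\ge D$, $\bar x'\ge\bar x$ and $D\le1+4\delta$, we also have
\[\bar x'+D'(1-\bar x')\ge\bar x+D(1-\bar x)-4\delta .\]
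Hence (\ref{eq:almost}) holds with $\zeta=\beta+4\delta$ for large $L$, and $f^0\ge-o(1)\ge-\zeta$.

\emph{Yes case.} Select the groups of a small cover, which reveals $B^*$. Select all of $B^*$. Clear every gadget that contains no target $\mathrm{tar}(e)$ with $\chi_e=1$. So far at most $\delta L\kappa+k_0+LN\le k$ items are used; spend the rest of the budget on fillers. At most one gadget is skipped in expectation, so $\E h\ge1-R\delta-o(1)$. Also $\Gamma=1$ and $\E\Xi\ge1-\delta$. Since $(1-m)+m^2+\mu=1$, the value is at least $1-(R+1)\delta-o(1)$.

\emph{No case.} A feasible policy has $|J|\le L/2$ and $|S\cap B|\le k$, so it opens no lock. It selects a special item with probability at most $kk_0/(k^3-k)=o(1)$. Hence $\E\Xi=o(1)$ by (\ref{eq:Xi}), and $\E\Gamma\le1-1/\eu+4\delta+o(1)$. For all $t\ge0$,
\[(1-m)\rho_m(t)+\mu\eu^{-t}=\mu+(1-m)^2t\eu^{-t}\le\mu+(1-m)^2/\eu .\]
Apply this with $\eu^{-t}=1-x_j$ in each gadget, together with Lemma \ref{lem:h}(c), (\ref{eq:phi}) and $D\le1+4\delta$. The value of the policy is at most
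\[\mu+\frac{(1-m)^2}\eu+m^2\Big(1-\frac1\eu\Big)+O(\beta+\delta)=\rho_m(1)+O(\beta+\delta),\]
where the constant depends only on $m$. $\Box$

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The supremum of the ratios attainable in polynomial time for large $n$ is $\min\{m,\rho_m(1)\}$ in the exact problem, for every $m\in[0,1]$. In the at-most problem with $k=\lfloor\nu n\rfloor$, it is $\rho_m^*$ for every $m<1$ and every rational $\nu\in(0,1)$ with $T(\nu)\ge1/(1-m)$.
\end{corollary}
\emph{Proof:} Theorem \ref{thm:alg} gives the policies. For $m<1$, Theorem \ref{thm:hard} gives the matching bounds, because $(1-\nu)T(\nu)\to0$ as $\nu\to1$. For $m=1$, the exact problem contains maximum coverage, which is NP-hard to approximate within $1-1/\eu+\epsilon$ \cite{feige1998threshold}. $\Box$

\section{Conclusion}
We determined the approximation threshold of partial-monotone adaptive submodular maximization when exactly $k$ items must be selected. The guarantee of Tang and Yuan carries over for $m\ge1/2$, and for smaller $m$ the threshold is $m$. We also improved their guarantee for budgets proportional to $n$. That improvement is optimal when $T(\nu)\ge1/(1-m)$. For smaller fixed $\nu$, our results only place the threshold between $\rho_m(T(\nu))$ and $\rho_m^*$. Our hard instances use correlated states, so they do not settle the case of independent states.

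\end{document}
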